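# THE OPTIMAL RATE FOR LOCATING THE MODE OF A REGRESSION FUNCTION IN SEVERAL VARIABLES UNDER A RADIAL SLOPE CONDITION

Claude

*Autonomous unpublished manuscript*

**1. Introduction and Summary.** For each $x\in\mathbb R^d$ let $H(y\mid x)$ be a distribution function with mean $M(x)$. An experimenter chooses points one after another, and an observation taken at $x$ has the law $H(y\mid x)$ given the past. The problem is to find the point $\theta$ toward which $M$ increases.

For $d=1$, Kiefer and Wolfowitz [1] gave a recursion which converges to $\theta$ in probability, and Blum [2] proved convergence with probability one. Blum's theorem uses no continuity. It needs only bounded variances, bounded increments of $M$ over short distances, and a positive slope toward $\theta$.

For $d>1$ the theory has rested on more: on smoothness, as in [3], [4], [8], or on concavity, as in [5], [6]. For measurable functions, [9] gives stationarity results for mollified gradients. The work closest to ours is that of Lee and Valiant [7], who minimize measurable star-convex functions in polynomial time when values are available to any requested accuracy. Star-convexity forces the slope at a point to be large when the value there is poor. Blum's hypotheses make no such demand.

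We treat Blum's hypotheses in every dimension, imposing the slope condition along rays from $\theta$. An example is $M(x)=-|x-\theta|+M_0(x)$, where $M_0$ is any bounded Borel function which does not increase along these rays. Variances, and increments over unit distances, are assumed bounded. We show the following.

* A Kiefer–Wolfowitz recursion whose span is drawn at random from many scales converges to $\theta$ with probability one (Theorem 1).
* Suppose the radial slope near $\theta$ is at least of order $|x-\theta|^{q-1}$, $q\ge1$, as in condition D below, and that the constants in the hypotheses are known. Then there is a method whose $n$th observation point is, with probability one, eventually within $K_1d^6n^{-1/(3q)}$ of $\theta$. Here $K_1$ does not depend on $d$. For $|\theta|\le1$ the same bound is attainable for the mean error (Theorem 2).
* For every $d\ge2$ the order $n^{-1/(3q)}$ is best possible in the minimax sense, even for continuous $M$ and normal errors. Designs fixed in advance cannot improve on $(\log n)^{-1/q}$ (Theorem 3).
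* The almost sure rate persists, up to a logarithm, for a conditional median with a known lower bound on the probability near it. No moments are then needed (Theorem 4).

On the line, comparison of averages gives accuracy $\epsilon$ with about $\epsilon^{-2q}$ observations. Thus the second dimension raises the cost to $\epsilon^{-3q}$, and all further dimensions add only a polynomial factor. No effort is made to reduce the power $d^6$.

Several devices are borrowed. Averaging over many scales, and the use of a hidden narrow ridge as an obstacle, appear in [7]. The spherical difference quotient is that of [10]. Gradient ascent on the position and shape of a sampling distribution is the principle of natural evolution strategies [11], and our homogeneous potential resembles Karmarkar's [12]. The reuse of one sample for many steps is related to variance reduction [13]. The main new step is Lemma 3: every nearly stationary point of a suitable potential locates $\theta$, however eccentric the sampling distribution has become.

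**2. Approximation of the mode without continuity.** Let $H(y\mid x)$ be Borel measurable in $x$, and assume:

A. $\displaystyle\int[y-M(x)]^2\,dH(y\mid x)\le\sigma^2$ for all $x$.

B. $|M(x)-M(x')|\le R$ whenever $|x-x'|\le1$.

C. There is a nondecreasing function $g\ge0$, with $g(t)>0$ for $t>0$, such that
$$M(x+s(\theta-x))-M(x)\ge s\,g(|x-\theta|)\qquad\text{for all }x\text{ and }0\le s\le\tfrac12 .$$

When $d=1$ these follow from conditions B, E, F and G of [2].

Let $a_n>0$ and $0<b_n<c_n$ satisfy
$$c_n\to0,\qquad c_n/b_n\to\infty,\qquad \sum a_n=\infty,\qquad \sum(a_n/b_n)^2<\infty. \tag{2.1}$$
For instance, take $a_n=1/n$, $b_n=n^{-1/3}$, $c_n=2n^{-1/4}$. Let $u_n$ be uniform on the unit sphere and $\log t_n$ uniform on $[\log b_n,\log c_n]$, independently of each other and of the past. Starting from any $x_1$, put
$$x_{n+1}=x_n+(a_n/t_n)(y_n'-y_n'')u_n, \tag{2.2}$$
where $y_n'$ and $y_n''$ are observed at $x_n+t_nu_n$ and $x_n-t_nu_n$.

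Write $\Lambda_n=\log(c_n/b_n)$ and $M_n(x)=EM(x+t_nw)$, where $w$ is uniform on the unit ball and independent of $t_n$. Let $\omega_d$ be the volume of that ball.

LEMMA 1. *Assume* B *and* C, *and let $c_n\le\frac12$. Then $M_n$ is continuously differentiable, the conditional mean of $x_{n+1}-x_n$ is $(2a_n/d)\nabla M_n(x_n)$, and*
$$(\theta-x)\cdot\nabla M_n(x)\ge g\big((|x-\theta|-c_n)_+\big)-R/\Lambda_n. \tag{2.3}$$

PROOF. The density of $t_nw$ is Lipschitz and has compact support. Its gradient at $z$ is $-z/(\Lambda_n\omega_d|z|^{d+2})$ for $b_n<|z|<c_n$, and is zero almost everywhere else. Since $M$ is locally bounded, $M_n$ is continuously differentiable. Polar coordinates give
$$\nabla M_n(x)=d\,E[M(x+t_nu_n)u_n/t_n],$$
and the second assertion follows from the symmetry of $u_n$.

Put $x_s=x+s(\theta-x)$. Applying C at the point $x+t_nw$, we obtain
$$EM(x_s+(1-s)t_nw)\ge M_n(x)+s\,g\big((|x-\theta|-c_n)_+\big).$$
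The laws of $t_n$ and $(1-s)t_n$ differ in total variation by at most $|\log(1-s)|/\Lambda_n$. By B the left side is therefore at most $M_n(x_s)+R|\log(1-s)|/\Lambda_n$. Subtract $M_n(x)$, divide by $s$, and let $s\to0$. ∎

THEOREM 1. *If* A, B, C *and* (2.1) *hold, then the sequence* (2.2) *converges to $\theta$ with probability one.*

PROOF. Fix $\delta>0$ and let $V(x)=(|x-\theta|-\delta)_+^2$. Its gradient is $2(1-\delta/|x-\theta|)_+(x-\theta)$, which has Lipschitz constant 2. For large $n$ the right side of (2.3) is at least $\gamma=g(\delta/2)/2$ whenever $|x-\theta|\ge\delta$. Hence, for large $n$,
$$E[V(x_{n+1})\mid\text{past}]\le V(x_n)-\frac{4\gamma a_n}{d}\Big(1-\frac{\delta}{|x_n-\theta|}\Big)_++(R^2+2\sigma^2)\Big(\frac{a_n}{b_n}\Big)^2.$$
The last terms are summable. By the supermartingale convergence theorem (see [14]), with probability one $V(x_n)$ converges and the subtracted terms have a finite sum. Since $\sum a_n=\infty$, the limit of $V(x_n)$ is zero. Now let $\delta\to0$ through a sequence. ∎

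**3. Approximation at the optimal rate.** To obtain a rate we specify $g$.

D. Condition C holds with $g(t)=\pi\min(t,1)^q$, where $\pi>0$ and $q\ge1$.

The letter $K$ denotes absolute constants, and $K_1$ denotes constants depending only on $\sigma,R,\pi,q$. Both may change from line to line. Matrices carry the Frobenius norm and inner product.

Until Theorem 2 we consider a normalized problem, in which $\theta$ may lie anywhere and
$$E(y^2\mid x)\le1\ \text{ for }|x|\le8,\qquad\text{D holds with a known }\mu\in(0,1]\text{ in place of }\pi. \tag{3.1}$$
Fix an accuracy $0<\eta\le1/24$, and put
$$k=d+1,\qquad r=\frac1{10k},\qquad \lambda=\frac{\mu}{4k}\Big(\frac{\eta}{80k}\Big)^q. \tag{3.2}$$

We use homogeneous coordinates, because in them motion toward $\theta$ is translation along the single vector $(1,\theta)$. For $z\in\mathbb R^k$ write $\tilde z=(1,z)$. If $T$ is a $k\times(k+1)$ matrix, let $(\tau,\alpha)$ be its first row, with $\tau$ a scalar. Let $G$ consist of its other $d$ rows, and let $T^\circ$ be the square matrix of its last $k$ columns. Define
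$$x_T(z)=\frac{G\tilde z}{\tau+\alpha\cdot z},\qquad \mathcal T=\{T:\ |\alpha|\le\tau/2,\ \|G\|\le\tau\}.$$
The set $\mathcal T$ is a convex cone. Call $T$ *admissible* if $T\in\mathcal T$ and $T^\circ$ is invertible. Then $\tau>0$, and $|x_T(z)|<8$ on the ball $\mathcal B=\{|z|\le1+1/k\}$.

Let $Z$ have the density
$$\kappa(z)=\binom{k/2+3}{3}\omega_k^{-1}(1-|z|^2)_+^3 .$$
It has mean zero and covariance $I/(k+8)$. Our potential is
$$\Phi(T)=EM(x_T(Z))+\lambda\big(\log|\det T^\circ|-k\log\tau\big). \tag{3.3}$$
It is unchanged when $T$ is multiplied by a positive number. For admissible $T$ we have $|\det T^\circ|\le(\|T^\circ\|^2/k)^{k/2}\le\tau^k$, so $\Phi(T)\le1$. Let $T_*$ have first column $(1,0,\dots,0)$ and $T_*^\circ=I/(2\sqrt k)$. It is admissible, and $\Phi(T_*)\ge-2$ since $\lambda\le k^{-2}$.

Near an admissible $T$ we use the coordinates
$$T_U=T+T^\circ U,\qquad \phi(U)=\Phi(T_U),$$
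where $U=[u,V]$ is a $k\times(k+1)$ matrix with first column $u$. Then $T_U^\circ=T^\circ(I+V)$ and $x_{T_U}(z)=x_T(z+U\tilde z)$. For $\|U\|\le2r$ the variable $Z+U\tilde Z$ lies in $\mathcal B$. Let $p_U$ be its density relative to the uniform law on $\mathcal B$. If $W$ has that uniform law, then
$$\phi(U)=E[M(x_T(W))p_U(W)]+\lambda\big(\log\det(I+V)-k\log(\tau+\alpha\cdot u)\big)+\text{const}. \tag{3.4}$$

LEMMA 2. *There is a number $L=Kk^4$ such that, on $\|U\|\le r$, the function $\phi$ is twice continuously differentiable and $\nabla\phi$ has Lipschitz constant $L$. If $(W_i,y_i)$ are independent copies of a pair $(W,y)$ with $W$ uniform on $\mathcal B$, then*
$$E\sup_{\|U\|\le r}\Big\|\frac1N\sum_{i=1}^Ny_i\nabla p_U(W_i)-E[y\nabla p_U(W)]\Big\|^2\le\frac{Kk^{10}Ey^2}{N}. \tag{3.5}$$
*All derivatives are with respect to $U$.*

PROOF. We have
$$p_U(w)=\operatorname{vol}(\mathcal B)\,\kappa\big((I+V)^{-1}(w-u)\big)/\det(I+V),\qquad \operatorname{vol}(\mathcal B)\le e\,\omega_k .$$
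The function $\operatorname{vol}(\mathcal B)\kappa$ and its first two derivatives are bounded by $Kk^3$. For $w\in\mathcal B$ the first two derivatives of $U\mapsto(I+V)^{-1}(w-u)$ are bounded by $K$. The factor $1/\det(I+V)$ and its first two derivatives are bounded by $K$, $K\sqrt k$ and $Kk$. Thus $\nabla p_U(w)$ has norm and Lipschitz constant at most $Kk^4$. The second term of (3.4) has second derivative at most $Kk$. Since $|M(x_T(W))|\le1$, the first assertion follows.

For (3.5), treat the $k(k+1)$ coordinates separately. By symmetrization ([15], Lemma 2.3.1), at the cost of a factor 4 we may replace a centered coordinate by
$$\xi_U=N^{-1}\sum\varepsilon_iy_i\,\partial p_U(W_i),$$
where the $\varepsilon_i$ are independent random signs. Given the data, $\xi_U-\xi_{U'}$ is subgaussian with scale $a\|U-U'\|$, where $a=Kk^4N^{-1}(\sum y_i^2)^{1/2}$, and $E\xi_0^2\le a^2$. For such a process on a ball of radius $r$ in dimension $k(k+1)$, Dudley's entropy inequality ([15], Corollary 2.2.5) gives
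$$E\sup_U|\xi_U-\xi_0|^2\le Ka^2r^2k(k+1)\le Ka^2.$$
Average over the data and sum over the coordinates. ∎

Put $J=\lceil6Lr/\lambda\rceil$ and $h=r/J$. The directions in which a step of length $h$ is permitted form the set
$$\mathcal S(U)=\{S:\ \|S\|\le1,\ T_{U+hS}\in\mathcal T\}.$$

LEMMA 3. *Let $T$ be admissible, $\|U\|\le r$, and $T'=T_U\in\mathcal T$, with parts $\tau',\alpha',G'$. Suppose that*
$$\langle\nabla\phi(U),S\rangle\le\lambda/3\qquad\text{for all }S\in\mathcal S(U), \tag{3.6}$$
*and that either $|\theta|\le\frac14$ or $\|G'\|\le\tau'/2$. Then $|x_{T'}(0)-\theta|\le\eta$ and $\|G'\|\le\tau'/2$.*

PROOF. Rescale $T$ so that $\tau'=1$. Put
$$\hat\theta=(1,\theta),\qquad \Delta=|(T'^\circ)^{-1}\hat\theta|,\qquad v=(T'^\circ)^{-1}\hat\theta/\Delta .$$
Let $\Theta$ be the product of the column $\hat\theta$ and the row $(2,v)$. Let $S$ be the matrix $(T^\circ)^{-1}\Theta$ divided by its norm. Since $(T^\circ)^{-1}=(I+V)(T'^\circ)^{-1}$,
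$$\|(T^\circ)^{-1}\Theta\|\le\sqrt5(1+r)\Delta\le3\Delta. \tag{3.7}$$

We first show that $S\in\mathcal S(U)$. The matrix $hT^\circ S$ is a positive multiple of $\Theta$. If $|\theta|\le\frac14$, then $\Theta\in\mathcal T$, and the claim follows because $\mathcal T$ is a convex cone. Suppose instead that $\|G'\|\le\frac12$. Adding a positive multiple of $(2,v)$ to the first row preserves the constraint on $\alpha$ and increases $\tau$. Also $\tau\le(1-r/2)^{-1}$, so that $\|hT^\circ S\|\le2r\tau\le\frac12$. Thus the constraint on $G$ is preserved as well.

By (3.6) and (3.7) we now have
$$\frac{d}{ds}\Phi(T'+s\Theta)\Big|_{s=0}\le\lambda\Delta. \tag{3.8}$$

Next we bound this derivative from below. Let $|z|\le1$, and write
$$x=x_{T'}(z),\qquad a=1+\alpha'\cdot z\in[\tfrac12,\tfrac32],\qquad b=2+v\cdot z\in[1,3].$$
Then
$$x_{T'+s\Theta}(z)=x+\frac{sb}{a+sb}(\theta-x).$$
For $0\le s\le1/12$ the fraction lies between $s/2$ and $1/2$. Thus every sampled point moves straight toward $\theta$. By (3.1), the first term of (3.3) increases by at least $(s\mu/2)E\min(|X-\theta|,1)^q$, where $X=x_{T'}(Z)$. Moreover $\det T'^\circ$ is multiplied by $1+s\Delta$, and $\tau'$ by $1+2s$. So (3.8) gives
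$$\frac\mu2E\min(|X-\theta|,1)^q+\lambda\Delta-2k\lambda\le\lambda\Delta .$$
The quantity $\Delta$, for which we have no bound, cancels. By (3.2) and Jensen's inequality,
$$E\min(|X-\theta|,1)\le\eta/(80k). \tag{3.9}$$

Since $|X|\le3$, (3.9) implies $|\theta|\le4$, and hence $|X-\theta|\le7\min(|X-\theta|,1)$. Let $F=G'-\theta\,(1,\alpha')$, the last term being a column times a row. Then $F\tilde Z=(1+\alpha'\cdot Z)(X-\theta)$. Therefore
$$\frac{\|F\|^2}{k+8}\le E|F\tilde Z|^2\le\sqrt2\,\|F\|\,E|F\tilde Z|\le\sqrt2\,\|F\|\cdot\frac32\cdot\frac{7\eta}{80k}.$$
As $k+8\le5k$, we find $\|F\|\le\eta$. The first column of $F$ is $x_{T'}(0)-\theta$, which proves the first conclusion. If $|\theta|\le\frac14$, then $\|G'\|\le\sqrt5/8+\eta<\frac12$, which proves the second. ∎

We now define a *search*. It consists of $m\ge120/(r\lambda)$ *stages* and begins at $T_*$. A stage which begins at $T$ proceeds as follows.

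1. Draw $W_1,\dots,W_N$ independently and uniformly from $\mathcal B$, and observe $y_i$ at $x_T(W_i)$. Let $\Gamma(U)$ be $N^{-1}\sum y_i\nabla p_U(W_i)$ plus the gradient of the known second term of (3.4).
2. Start from $U=0$ and repeat the following at most $J$ times. Maximize $\langle\Gamma(U),S\rangle$ over $S\in\mathcal S(U)$, taking the maximizer of least norm. If the maximum is at most $\lambda/6$, *halt*. Otherwise replace $U$ by $U+hS$.
3. Pass $T'=T_U$ to the next stage. Call $x_{T'}(0)$ the *center* of the stage. Call the stage *accepted* if it halted and $\|G'\|\le\tau'/2$.

Throughout, $\|U\|\le r$ and $T_U$ is admissible. Each maximization is a convex problem with three second-order cone constraints.

At the end, look for an accepted stage whose center is within $2\eta$ of the centers of more than $m/2$ accepted stages. The first such center is the *answer*. If there is none, the search gives no answer.

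Let $e_i=\sup_{\|U\|\le r}\|\Gamma(U)-\nabla\phi(U)\|$ in stage $i$. By Lemma 2 we may take $N=\lceil Kk^{10}\lambda^{-2}\rceil$ so that
$$E(e_i^2\mid\text{past})\le(\lambda/200)^2. \tag{3.10}$$

LEMMA 4. *Outside an event of probability at most $1/m$, both of the following hold.*

(a) *If the search gives an answer, the answer is within $3\eta$ of $\theta$.*

(b) *If $|\theta|\le\frac14$, the search gives an answer.*

PROOF. Apply Chebyshev's inequality to the martingale $\sum[e_i-E(e_i\mid\text{past})]$. By (3.10), outside an event of probability $1/m$,
$$\sum_{i=1}^me_i\le m\lambda/100. \tag{3.11}$$
Assume (3.11). Each step taken in stage $i$ changes $\Phi$ by at least
$$h(\lambda/6-e_i)-Lh^2/2\ge h(\lambda/12-e_i).$$
Hence the whole stage changes $\Phi$ by at least $-re_i$, and by at least $r\lambda/12-re_i$ if it does not halt. The total change over the search is at most 3. So the number of stages which do not halt is at most
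$$\frac{36}{r\lambda}+\frac{12}{\lambda}\sum e_i\le0.42\,m .$$
By (3.11), at most $0.06\,m$ stages have $e_i>\lambda/6$. Thus more than $m/2$ stages halt with $e_i\le\lambda/6$. Call them *sound*. At the end of a sound stage (3.6) holds.

If there is an answer, one of the accepted stages whose centers are within $2\eta$ of it is sound. By Lemma 3 that center is within $\eta$ of $\theta$, and (a) follows. If $|\theta|\le\frac14$, Lemma 3 shows that every sound stage is accepted and has its center within $\eta$ of $\theta$. This gives (b). ∎

THEOREM 2. *Assume* A, B *and* D, *with $\sigma,R,\pi,q$ known.*

(i) *For each $n$ there is an estimate $\theta_n$, based on at most $n$ sequential observations, such that whenever $|\theta|\le1$,*
$$E|\theta_n-\theta|\le K_1d^6n^{-1/(3q)}.$$

(ii) *There is a method, requiring no bound on $\theta$, whose successive observation points $x_1,x_2,\dots$ satisfy*
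$$P\Big\{\limsup_{n\to\infty}n^{1/(3q)}|x_n-\theta|\le K_1d^6\Big\}=1 .$$

PROOF. Given a point $\bar x$ and a scale $\rho>0$, introduce the variable $\xi=(x-\bar x)/\rho$. As the observation at $\xi$ use $(y-y')/Q$, where $y$ is observed at $\bar x+\rho\xi$, $y'$ is a fresh observation at $\bar x$, and $Q=R(1+8\rho)+2\sigma$. The new problem satisfies (3.1), with mode $(\theta-\bar x)/\rho$ and
$$\mu=\min\{1,\ \pi\min(\rho,1)^q/Q\}.$$
For $\rho\le4$ and $m=\lceil120/(r\lambda)\rceil$, the number of original observations used by a search is
$$2mN\le Kk^{11}\lambda^{-3}\le K_1d^{14+3q}(\rho\eta)^{-3q}. \tag{3.12}$$
Note that $(14+3q)/(3q)<6$.

For (i) take $\bar x=0$ and $\rho=4$, and choose $\eta$ so that the right side of (3.12) equals $n$. If $\eta>1/24$, put $\theta_n=0$; the error is then at most $24\eta$. Otherwise run one search. Let $\theta_n$ be 4 times the answer, or 0 if there is none. The error never exceeds 5. By Lemma 4 it is at most $12\eta$ except with probability $1/m\le\eta$. Thus $E|\theta_n-\theta|\le24\eta$ in both cases, which proves (i).

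For (ii) fix $\eta=1/24$, start with $\bar x=0$ and $\rho=1$, and perform searches one after another. In the $j$th use $m=\max(\lceil120/(r\lambda)\rceil,j^2)$. If a search gives the answer $\xi$, replace $(\bar x,\rho)$ by $(\bar x+\rho\xi,\rho/2)$. If it gives none, keep $\bar x$ and double $\rho$.

By the Borel–Cantelli lemma, with probability one (a) and (b) hold for all but finitely many searches. Consider the searches after the last exception. As long as they give no answer, $\bar x$ is fixed and $\rho$ doubles, so by (b) one of them gives an answer. By (a), the new pair $(\bar x,\rho)$ then satisfies $|\bar x-\theta|\le\rho/4$. By induction every later search gives an answer and preserves this inequality.

Thus the scale $\rho_j$ of the $j$th search is eventually a constant multiple of $2^{-j}$, and all observation points of that search are within $9\rho_j$ of $\theta$. For large $j$ we have $j^2\le120/(r\lambda)$, so (3.12) applies. Summing a geometric series, we see that for all large $j$ the first $j$ searches use at most $K_1d^{14+3q}\rho_j^{-3q}$ observations. If observation $n$ belongs to search $j$, it follows that $\rho_j\le K_1d^6n^{-1/(3q)}$. ∎

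**4. A lower bound for all methods.** The search above makes about $1/\lambda$ improvements of size $\lambda$, at a cost of about $\lambda^{-2}$ observations each. We show that a logarithmic ridge can force any method to do the same.

LEMMA 5. *Let $t$ be uniform on $[0,1]$. An experimenter, who may randomize, chooses real numbers $u_1,\dots,u_n$ sequentially and observes $\beta\log(1/|u_i-t|)$ plus independent standard normal errors. (Take the mean to be 0 if $u_i=t$.) There are absolute constants $c_0,\beta_0>0$ such that, if $0<\beta\le\beta_0$ and $n\le c_0\beta^{-3}$, then*
$$P\{\min_i|u_i-t|\le e^{-1/(2\beta)}\}\le\tfrac18 .$$

PROOF. We shall choose a small absolute constant $\gamma$ and a large absolute integer $\nu$. Let $l_j=\nu^{-j}$, and let $I_j$ be the interval containing $t$ in the partition of $[0,1]$ into intervals of length $l_j$. Put
$$w_j(u)=\frac{l_j}{l_j+\operatorname{dist}(u,I_j)},\qquad Y_j(i)=\beta^2\sum_{i'\le i}w_j(u_{i'})^2 .$$
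Let $N_j$ be the first $i\le n$ with $Y_j(i)\ge\gamma$, or $\infty$ if there is none. Since $w_{j+1}\le w_j$, we have $N_{j+1}\ge N_j$. Assume $\beta^2\le\gamma$, and put $m=\lfloor\gamma/\beta^2\rfloor$ and $S_j=\min(n,N_j+m)$. Then
$$Y_j(S_j)\le3\gamma. \tag{4.1}$$

Let $P_j$ be the law of the experiment in which the mean at $u$ is changed to $-\beta\log(l_j+\operatorname{dist}(u,I_j))$. Under $P_j$, given $I_j$ and the whole record of the experiment, $t$ is uniform on $I_j$, while $S_j$ and the $u_i$ are fixed.

Since $|u-t|\le l_j+\operatorname{dist}(u,I_j)\le l_j+|u-t|$, the two means differ by at most $\beta\log(1+l_j/|u-t|)$. For every $u$,
$$\frac1{l_j}\int_{I_j}\log^2\Big(1+\frac{l_j}{|u-t|}\Big)dt\le Kw_j(u)^2,\qquad
\frac1{l_j}\int_{I_j}w_{j+1}(u)^2\,dt\le\frac K\nu w_j(u)^2. \tag{4.2}$$
Indeed, if $\operatorname{dist}(u,I_j)\le l_j$, then $w_j(u)\ge\frac12$, and we use the convergence of $\int\log^2(1+1/|s|)\,ds$ and of $\sum i^{-2}$. Otherwise the two integrands are at most $4w_j(u)^2$ and $4w_j(u)^2/\nu^2$.

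Let $\mathcal F_j$ be generated by $t$ and the record up to the stopping time $S_j$. On $\mathcal F_j$, the Kullback–Leibler divergence of $P_j$ from $P$ is half the $P_j$-expectation of the sum, over $i\le S_j$, of the squared differences of the means. By (4.1) and (4.2) it is at most $K\gamma$. By Pinsker's inequality we may fix $\gamma$ so that
$$|P(\mathcal E)-P_j(\mathcal E)|\le1/50\qquad\text{for all }\mathcal E\in\mathcal F_j. \tag{4.3}$$

The event $\mathcal E_j=\{N_{j+1}\le S_j\}=\{Y_{j+1}(S_j)\ge\gamma\}$ belongs to $\mathcal F_j$. By (4.1), (4.2) and Markov's inequality, $P_j(\mathcal E_j)\le K/\nu$. Fix $\nu$ so that this is at most $1/50$. Then $P(\mathcal E_j)\le1/25$.

Let $J=\lfloor1/(4\beta\log\nu)\rfloor$, so that $l_J\ge e^{-1/(4\beta)}$. For suitable $c_0$ and $\beta_0$ we have $n\le Jm/2$. If $N_J\le n$, then at most $J/2$ of the increments $N_{j+1}-N_j$, $j<J$, exceed $m$. At least $J/2$ of the events $\mathcal E_0,\dots,\mathcal E_{J-1}$ must then occur. Hence $P\{N_J\le n\}\le2/25$.

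If $N_J=\infty$, then $S_J=n$. The event that $|u_i-t|\le e^{-1/(2\beta)}$ for some $i\le S_J$ has $P_J$-probability at most $2ne^{-1/(4\beta)}$, which is below $1/50$ if $\beta_0$ is small. By (4.3) its $P$-probability is at most $1/25$. The total is $3/25<1/8$. ∎

THEOREM 3. *Let $d\ge2$ and $q\ge1$, and let the errors be standard normal. There is $c>0$, depending only on $q$, with the following property. For every $n$ and every estimate $\theta_n$ based on $n$ sequential observations, there is a continuous $M$ satisfying* B *and* D, *with $R=q+4$, $\pi=2^{1-q}$ and $|\theta|\le1$, for which*
$$P\{|\theta_n-\theta|\ge c\,n^{-1/(3q)}\}\ge\tfrac13 .$$
*If the observation points are chosen in advance, at random or not, then $n^{-1/(3q)}$ may be replaced by $(\log2n)^{-1/q}$.*

PROOF. Let $f(x)=|x|^q$ for $|x|\le1$ and $f(x)=1+q(|x|-1)$ otherwise. This function is convex and has Lipschitz constant $q$. It satisfies $f(x)\ge\min(|x|,1)^q$ and $f(2x)\le2^qf(x)$. Hence
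$$f(x-\theta)\le2^{q-1}[f(x)+f(\theta)]. \tag{4.4}$$

Let $0<\epsilon\le1/(2q)$ and $\beta=2(2\epsilon)^q$, with $\epsilon$ so small that $\beta\le\min(1,\beta_0)$ and $e^{-1/(2\beta)}\le\epsilon$. For $t\in[0,1]$ and $\zeta=\pm1$ put $\theta=(\zeta\epsilon,t\epsilon,0,\dots,0)$. Writing $x^{(2)}$ for the second coordinate, define
$$M'(x)=-f(x)+\beta\log\frac1{|x^{(2)}-t\epsilon|},\qquad M''(x)=2-f(x-\theta),\qquad M=\min(M',M'').$$
Here $M'=+\infty$ on the hyperplane $x^{(2)}=t\epsilon$, and $M$ is finite and continuous.

Move $x$ to $x+s(\theta-x)$. By convexity $M''$ increases by at least $sf(x-\theta)$. Off the hyperplane, the logarithmic term of $M'$ increases by $\beta|\log(1-s)|\ge2sf(\theta)$, and $-f$ increases by at least $s[f(x)-f(\theta)]$. By (4.4), $M'$ increases by at least $s2^{1-q}f(x-\theta)$. The hyperplane is mapped into itself, and the inequality in D passes to minima. So $M$ satisfies D.

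Since $|f(x)-f(x-\theta)|\le1$, the function $M''+f$ takes values in $[1,3]$. Therefore $M(x)+f(x)+\beta\log^+|x^{(2)}-t\epsilon|$ lies in $[0,3]$, which gives B. It also follows that $M=M'$ unless $|x^{(2)}-t\epsilon|\le e^{-1/\beta}$. In particular, $M=M'$ outside the slab
$$|x^{(2)}/\epsilon-t|\le e^{-1/(2\beta)}. \tag{4.5}$$

Choose $t$ and $\zeta$ independently and uniformly. Run the given method on $M$ and on $M'$, with the same errors and the same randomization; on the hyperplane give the second run any finite mean not involving $\zeta$. The two runs agree unless the second takes an observation in (4.5). After known terms are subtracted, the second run is the experiment of Lemma 5, with $u=x^{(2)}/\epsilon$. Thus if $n\le c_0\beta^{-3}$ the runs agree with probability at least $7/8$.

The second run does not involve $\zeta$, and for given $t$ the two possible values of $\theta$ are $2\epsilon$ apart. Its error is therefore at least $\epsilon$ with probability at least $1/2$. So the error of the first run is at least $\epsilon$ with probability at least $3/8$, and this remains true for some fixed $(t,\zeta)$. The choice $\epsilon=cn^{-1/(3q)}$, with $c$ small, meets all the requirements.

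If the points are chosen in advance, one of them falls in (4.5) with probability at most $2ne^{-1/(2\beta)}$. This is at most $1/8$ for $\epsilon=c(\log2n)^{-1/q}$, and the same argument applies. ∎

**5. Approximation of the mode of a conditional median.** Now let $M(x)$ be the median of $H(y\mid x)$, and replace A by the following condition, which involves no moments.

E. There is $\gamma>0$ such that, for all $x$ and $0<u\le1$, each of the events $y\ge M(x)+u$ and $y\le M(x)-u$ has probability at most $\frac12-\gamma u$ under $H(y\mid x)$.

In this section $K_1$ depends on $\gamma$ in place of $\sigma$.

THEOREM 4. *If the median satisfies* B, D *and* E, *with $\gamma,R,\pi,q$ known, then there is a method whose observation points satisfy, with probability one,*
$$\limsup_{n\to\infty}\,(n/\log^3n)^{1/(3q)}|x_n-\theta|\le K_1d^6 .$$

PROOF. Rescale as in Theorem 2, now with $Q=R(1+8\rho)+1$, and put $\tilde M(\xi)=[M(\bar x+\rho\xi)-M(\bar x)]/Q$. Then $|\tilde M|\le1$ for $|\xi|\le8$. The observations enter Lemma 4 only through (3.10), so it suffices to construct another $\Gamma$ with that property. We use a multilevel estimate of the kind in [16].

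By Hoeffding's inequality, the median of $3^l$ observations at $x$ differs from $M(x)$ by $u$ or more with probability at most $2\exp(-2\cdot3^l\gamma^2u^2)$, for $0<u\le1$. Take such medians at $\bar x+\rho\xi$ and at $\bar x$, divide their difference by $Q$, and truncate to $[-1,1]$. The result $Y_l(\xi)$ satisfies
$$E[Y_l(\xi)-\tilde M(\xi)]^2\le16\gamma^{-2}3^{-l}\qquad(|\xi|\le8).$$

Put $Y_{-1}=0$. For $l=0,\dots,l_*$, average $(l_*+1)^23^{l_*-l}$ independent copies of
$$[Y_l(x_T(W))-Y_{l-1}(x_T(W))]\,\nabla p_U(W).$$
Use the sum of these averages in place of $N^{-1}\sum y_i\nabla p_U(W_i)$. By (3.5), the supremum over $U$ of the deviation of each average from its mean has root mean square at most $K_1k^53^{-l_*/2}/(l_*+1)$. The means telescope, leaving a bias of at most $K_1k^43^{-l_*/2}$. Hence (3.10) holds with $3^{l_*}$ of order $K_1k^{10}\lambda^{-2}$.

A stage now uses at most $K(l_*+1)^33^{l_*}$ observations, which multiplies (3.12) by at most $K_1\log^3(1/\lambda)$. The proof of Theorem 2(ii) then shows that, for large $j$, the first $j$ searches use at most $K_1d^{14+3q}\rho_j^{-3q}\log^3(1/\rho_j)$ observations. If observation $n$ belongs to search $j$, then either $\rho_j\le1/n$ or $\log(1/\rho_j)\le\log n$. In both cases the assertion follows from $|x_n-\theta|\le9\rho_j$. ∎

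## REFERENCES

[1] J. Kiefer and J. Wolfowitz, "Stochastic estimation of the maximum of a regression function," *Ann. Math. Stat.*, Vol. 23 (1952), pp. 462–466.

[2] J. R. Blum, "Approximation methods which converge with probability one," *Ann. Math. Stat.*, Vol. 25 (1954), pp. 382–386.

[3] J. R. Blum, "Multidimensional stochastic approximation methods," *Ann. Math. Stat.*, Vol. 25 (1954), pp. 737–744.

[4] B. T. Polyak and A. B. Tsybakov, "Optimal order of accuracy of search algorithms in stochastic optimization," *Problems Inform. Transmission*, Vol. 26 (1990), pp. 126–133.

[5] A. Agarwal, D. P. Foster, D. Hsu, S. M. Kakade and A. Rakhlin, "Stochastic convex optimization with bandit feedback," *SIAM J. Optim.*, Vol. 23 (2013), pp. 213–240.

[6] T. Lattimore, *Bandit Convex Optimisation*, arXiv:2402.06535 (2024).

[7] J. C. H. Lee and P. Valiant, "Optimizing star-convex functions," *Proc. 57th IEEE Symposium on Foundations of Computer Science*, 2016; arXiv:1511.04466.

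[8] E. Gbaguidi and J. Hermant, "Accelerated stochastic zeroth-order quasar-convex optimization," arXiv:2607.19965 (2026).

[9] "Stochastic mollified gradient descent: zeroth-order optimization of Borel measurable objectives," arXiv:2612.07387 (2026).

[10] A. D. Flaxman, A. T. Kalai and H. B. McMahan, "Online convex optimization in the bandit setting: gradient descent without a gradient," *Proc. 16th ACM–SIAM Symposium on Discrete Algorithms*, 2005, pp. 385–394.

[11] D. Wierstra, T. Schaul, T. Glasmachers, Y. Sun, J. Peters and J. Schmidhuber, "Natural evolution strategies," *J. Mach. Learn. Res.*, Vol. 15 (2014), pp. 949–980.

[12] N. Karmarkar, "A new polynomial-time algorithm for linear programming," *Combinatorica*, Vol. 4 (1984), pp. 373–395.

[13] C. Fang, C. J. Li, Z. Lin and T. Zhang, "SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator," *Advances in Neural Information Processing Systems*, Vol. 31 (2018).

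[14] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," *Optimizing Methods in Statistics*, Academic Press, 1971, pp. 233–257.

[15] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[16] M. B. Giles, "Multilevel Monte Carlo path simulation," *Operations Research*, Vol. 56 (2008), pp. 607–617.
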